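# Long-term Causal Inference under Sequential Latent Confounding: How Many Short-term Outcomes Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A short experiment can correct a long observational study when the confounding bias evolves predictably. Chen et al. [1] assume that the bias is multiplied at each time step by an unknown function $f$ of the covariates. Two short-term outcomes then identify the long-term effect, and we ask what further outcomes are worth. Suppose that $f$ is $\eta$-smooth in $d$ dimensions, the propensities are known, and the bias is bounded but otherwise arbitrary. For $\eta<d/4$, we prove that the minimax error for the average long-term effect with $T$ short-term outcomes is
$$
n^{-\frac12\left(1-(1-4\eta/d)^{\lfloor T/2\rfloor}\right)}
$$
up to logarithms, for every odd $T\ge3$ and all but finitely many even $T$. Each pair of outcomes thus closes the fraction $4\eta/d$ of the remaining gap to the parametric exponent. No finite $T$ closes the gap, however smooth the outcome regressions are. For $\eta\ge d/4$, three outcomes give the rate $n^{-1/2+o(1)}$.

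## 1 Introduction

Experiments usually end before the outcome of interest is realized, while observational records that contain it are confounded. One remedy is to measure the confounding bias of early outcomes and carry it forward. Ghassami et al. [2] take the bias to be constant over time. The Functional Conditional Additive Equi-Confounding Bias (FCAECB) assumption of Chen et al. [1] lets it follow $\omega_{t+1}(x)=f(x)\omega_t(x)$.

Under FCAECB, outcomes after the second add nothing to identification, yet each one costs another round of follow-up. This raises a design question: *how much accuracy does an additional short-term outcome buy?* In the error bounds of [1], $T$ enters through an effective sample size $(T-1)n$, which affects constants only. That analysis divides by $\omega_t(x)$. A bias can, however, vanish or change sign, as it does in the simulations of [1].

We allow for this and show that, for the average effect, $T$ determines the exponent of $n$. Our contributions are:

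- **A Limit for Every Number of Outcomes.** If $\eta<d/4$, root-$n$ estimation is impossible for every $T$. The proof hides the bias on $\lfloor T/2\rfloor$ nested spatial scales.
- **An Estimator Attaining the Limit.** We match the lower bound for all $d$ and all $\eta<d/4$, apart from finitely many even $T$. The estimator needs no smoothness of the outcome regressions or of the covariate density.
- **A Rule for Follow-up.** For any target rate, we determine the required number of short-term outcomes to within one.

## 2 Related Work

**Long-term causal inference.** Identification by data combination has been based on latent unconfoundedness [3], equal biases [2] and proxies [4]. Efficiency theory under latent unconfoundedness or surrogacy appears in [5], and orthogonal learners in [6]. Kawato [7] asks what an experiment must measure for identification. The closest work is [1], which supplies our model and identification formula and gives upper bounds for the heterogeneous effect. We know of no earlier minimax analysis of the average effect in this model.

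**Estimating nonlinear functionals.** The threshold $d/4$ is familiar from quadratic and doubly robust functionals [8, 9]. Their lower bounds use random signs on one scale, as in nonparametric testing [10]. We iterate that construction, which produces a different family of exponents. Higher-order orthogonality [11, 12] makes the bias a high power of a nuisance error. Our identity (2) is of this type, but here the nuisance $f$ may be impossible to learn.

**Multiscale methods.** Our dyadic telescoping comes from Young integration and rough paths [13, 14]. The use of fast oscillations to imitate derivatives is known in control theory [15]. Our stopping rule is in the spirit of Lepski's method [16] and uses barycentric spanners [17].

## 3 Preliminaries

### 3.1 Notations, Problem Definition, Basic Assumptions

Each of $n$ i.i.d. units has covariates $X\in[0,1]^d$, a group $G\in\{E,O\}$ (experimental or observational), a treatment $A\in\{0,1\}$ and short-term outcomes $S_1,\dots,S_T$. The long-term outcome $Y=S_{T+\mu}$ is observed only if $G=O$. The integers $T\ge2$ and $\mu\ge1$ are fixed. Write $\mathbf S(a)=(S_t(a))_{t\le T+\mu}$ for the potential outcomes and $U$ for the latent confounders.

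**Task:** estimate $\tau=\mathbb E[Y(1)-Y(0)]$.

**Assumption 3.1 (Data Combination).** $S_t=S_t(A)$, and for each $a$,
$$A\perp \mathbf S(a)\mid X,U,G=O,\qquad A\perp\mathbf S(a)\mid X,G=E,\qquad G\perp\mathbf S(a)\mid X.$$

**Assumption 3.2 (Regularity).** Fix $L\ge4$. The outcomes and the density $p$ of $X$ are bounded by $L$. The propensities $\pi(g,a\mid x)=P(G=g,A=a\mid X=x)$ are at least $1/L$.

Let $\ell=\lceil\eta\rceil-1$. The Hölder ball $\mathcal H(\eta)$ consists of the functions whose derivatives up to order $\ell$ are bounded by $L$ and whose order-$\ell$ derivatives are $(\eta-\ell)$-Hölder with constant $L$.

### 3.2 FCAECB Assumption [1]

**Assumption 3.3 (FCAECB).** Let $b_t(a,X)=\mathbb E[S_t(a)\mid X,A=0,G=O]-\mathbb E[S_t(a)\mid X,A=1,G=O]$. For some $f\in\mathcal H(\eta)$, we have $b_{t+1}(a,X)=f(X)b_t(a,X)$ for both $a$ and all $t<T+\mu$.

Define the weight $W$ and the confounding bias $\omega_t$ by
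$$W=\frac{(2A-1)(1\{G=E\}-1\{G=O\})}{\pi(G,A\mid X)},\qquad \omega_t(x)=\mathbb E[WS_t\mid X=x].$$
Put $w=p\,\omega_1$ and $H=T+\mu-1\ge T$. Proposition 4.3 and Theorem 4.7 of [1], the latter averaged over $X$, give
$$\omega_t=\omega_1f^{t-1},\qquad \tau=-\mathbb E[W1\{G=O\}Y]+\int wf^H.\tag{1}$$

For a polynomial $R(\lambda)=\sum_{t<T}R_t\lambda^t$, write $R[S]=\sum_{t<T}R_tS_{t+1}$. Then $\mathbb E\{WR[S]\mid X\}=\omega_1R(f)$. Apply this to the Taylor polynomial $R_g(\lambda)=\sum_{k<T}\binom Hk g^{H-k}(\lambda-g)^k$. For any bounded function $g$,
$$\int wf^H-\mathbb E\{WR_{g(X)}[S]\}=\sum_{k=T}^H\binom Hk\int w\,g^{H-k}(f-g)^k.\tag{2}$$

Let $\mathcal P_0$ be the set of laws satisfying Assumptions 3.1–3.3. For $\alpha>0$, let $\mathcal P_\alpha$ be the subset in which all outcome regressions $\mathbb E[S_t\mid X=\cdot\,,A=a,G=g]$ lie in $\mathcal H(\alpha)$. Define
$$\mathcal R_n(\alpha)=\inf_{\hat\tau}\sup_{\mathcal P_\alpha}\mathbb E|\hat\tau-\tau|,$$
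where $\hat\tau$ may use $\pi$. Some knowledge of $\pi$ is needed when regressions are unrestricted [18], and Theorem 5.3 shows that approximate knowledge suffices. Throughout,
$$m=\lfloor T/2\rfloor,\qquad\kappa=4\eta/d,\qquad\rho=1-\kappa.$$
Constants may depend on $d,\eta,\alpha,L,T,\mu$, and $n$ is large.

## 4 Limits of Long-term Estimation under FCAECB Assumption

Suppose for a moment that $w$ is bounded below by a positive constant. A ratio of local averages then estimates $f$ at a polynomial rate, and (2) gives root-$n$ estimation once $T$ is large enough. Our first theorem shows that this fails when the bias may change sign.

**Theorem 4.1.** *Let $\eta<d/4$, $T\ge2$ and $\alpha\ge0$. Then*
$$\mathcal R_n(\alpha)\ge c\,n^{-\frac12\left(1-\frac{d}{d+4\alpha}\rho^m\right)}.$$

The proof is given in Appendix A. It uses uniform covariates and constant propensities.

**Remark 4.2 (Interpretation of the Exponent).** A bias with random signs on $k$ cells is undetectable below amplitude $n^{-1/2}k^{1/4}$. Let $f$ oscillate with the same signs and amplitude $k^{-\eta/d}$. Locally averaged, the bias sequence then looks like $tf^{t-1}$, with amplitude $n^{-1/2}(k^\rho)^{1/4}$. This is small enough to be hidden again on $k^\rho$ cells. After $m$ rounds, the sequence is a geometric one multiplied by a polynomial in $t$ of degree $m$. Two such sequences with different ratios can agree for $2m+1$ steps and then separate.

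## 5 Long-term Causal Effect Estimation

We apply (2) with a piecewise polynomial pilot whose resolution is chosen from a confidence set. The pilot need not be consistent. We show that wherever it is inaccurate, the bias must be correspondingly weak.

### 5.1 Estimator

A dyadic cube $Q$ of level $r$ has side $2^{-r}$. Let $f_Q$ be the degree-$\ell$ Taylor polynomial of $f$ at its center, so that $|f-f_Q|\le C2^{-r\eta}$ on $Q$.

**Definition 5.1 (Multiscale Inner Products).** Let $K$ be the reproducing kernel of the Sobolev space $H^d([0,1]^d)$, which is bounded. Let $s\ge r$. If $x,x'$ lie in the same level-$s$ subcube of $Q$, set $K_{Q,s}(x,x')=2^{(r+s)d}K(y,y')$, where $y,y'$ are their images when that subcube is rescaled to $[0,1]^d$. Otherwise set $K_{Q,s}(x,x')=0$. Define
$$\langle u,u'\rangle_{Q,s}=\iint K_{Q,s}(x,x')u(x)u'(x')\,dx\,dx',\qquad |u|_{Q,s}=\langle u,u\rangle_{Q,s}^{1/2}.$$

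Suppose we have a fixed $\tilde\pi\ge1/L$ and a known $\zeta\le1$ with $\|\tilde\pi-\pi\|_\infty\le\zeta$. Let $\tilde W$ be the corresponding weight. Put
$$\nu=\frac{\log n}{\sqrt n},\qquad\sigma_r=\nu2^{rd/2},\qquad\sigma_{r,s}=\nu2^{(r+s)d/4},\qquad\bar r=\lceil\eta^{-1}\log_2n\rceil.$$

Fix a large constant $C_1$. An *index* $(Q,s,F,g)$ consists of:

- a dyadic cube $Q$ of level $r\le\bar r$, and a level $s\ge r$;
- a set $F\subset Q$ defined by at most $C_1\log n$ simultaneous polynomial inequalities, strict or not, of degree at most $\ell$;
- a polynomial $g$ of degree at most $\ell$ with $\sup_Q|g|\le C_1$.

For each index and $0\le a,b<T$, define
$$M_{ab}(w,f)=\big\langle1_Fw(f-g)^a,\,1_Fw(f-g)^b\big\rangle_{Q,s},\qquad N(w,f)=\max_aM_{aa}(w,f)^{1/2},$$
and the noise level $e(N)=(\sigma_r+\zeta)N+(\sigma_{r,s}+\zeta)^2$. The estimator has three steps.

**S1. Building a confidence set.** Split the first half of the sample into order $\log^2n$ equal blocks. Let $V_a=1_F(X)\tilde W\,(\lambda-g(X))^a[S]$. In each block, average $K_{Q,s}(X_i,X_j)V_{a,i}V_{b,j}$ over $i\ne j$. Let $\hat M_{ab}$ be the median over blocks, rounded to a multiple of $1/n$. For a large constant $C_2$, let $\mathcal C$ consist of all $(w',f')$ with $|w'|\le4L^2$, $f'\in\mathcal H(\eta)$ and
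$$|\hat M_{ab}-M_{ab}(w',f')|\le C_2\,e(N(w',f'))$$
for all $a,b$ and all indices in the finite net of Appendix B.

**S2. Choosing the pilot.** Let $D$ be the dimension of the space of polynomials of degree at most $\ell$. For each $Q$, consider the differences $f'_Q-f''_Q$ between members of $\mathcal C$. Choose differences $h_1,\dots,h_D$ such that every difference is a combination of them with coefficients in $[-2,2]$. By Cramer's rule, it suffices to take a basis of their span whose absolute determinant is at least half the supremum, padded with zeros. Put $u_Q=\max_i|h_i|$.

Fix a small constant $\gamma\in(0,1)$. Let $\Delta_r=2^{-r\eta}/\gamma$, and let $r_0$ be the first level with $\Delta_{r_0}\le1$. Let $Q(x)$ be the largest cube containing $x$, of level $r\in[r_0,\bar r]$, for which $u_Q(x)\ge2\Delta_r$. If there is none, use the cube of level $\bar r$. Fix $(w^\circ,f^\circ)\in\mathcal C$ and set $\hat f(x)=f^\circ_{Q(x)}(x)$. If $\mathcal C$ is empty, set $\hat f=0$.

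**S3. Averaging.** Let $\hat\tau$ be the mean, over the second half of the sample, of
$$\tilde W\big(R_{\hat f(X)}[S]-1\{G=O\}Y\big).$$

The rounded statistics take finitely many values, so all choices in S2 are measurable.

### 5.2 Convergence Rate Analyses

**Lemma 5.2.** *With probability at least $1-1/n$, the true pair $(w,f)$ lies in $\mathcal C$. Any two members of $\mathcal C$ satisfy, for every index and all $a,b<T$,*
$$|M_{ab}(w,f)-M_{ab}(w',f')|\le C\,e\big(N(w,f)+N(w',f')\big).$$

The proof is given in Appendix B.

**Theorem 5.3.** *Let $\eta<d/4$. Suppose that $T\ge3$ is odd, or that $T$ is even and $T\ge5+2/\rho$. Then*
$$\sup_{\mathcal P_0}\mathbb E|\hat\tau-\tau|\le C(\log n)^2\,n^{-\frac12(1-\rho^m)}+C\zeta.$$

The proof is given in Appendix C.

**Corollary 5.4.**

1. *Under the conditions of Theorem 5.3, $\mathcal R_n(0)$ equals $n^{-(1-\rho^m)/2}$ up to a factor of order $\log^2n$.*
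2. *For $\eta<d/4$, every $T\ge3$ and every $\alpha\ge0$,*
$$n^{\frac{d}{2(d+4\alpha)}\rho^{\lfloor T/2\rfloor}}\lesssim\sqrt n\,\mathcal R_n(\alpha)\lesssim(\log n)^2\,n^{\frac12\rho^{\lfloor(T-1)/2\rfloor}}.$$
3. *For $\eta\ge d/4$ and $T\ge3$, $\mathcal R_n(\alpha)\le n^{-1/2+o(1)}$.*

*Proof.* Combine Theorems 4.1 and 5.3 with $\zeta=0$. For the second claim, discard the last outcome if $T$ is even. For the third, use three outcomes and apply Theorem 5.3 with $\eta'<d/4$ arbitrarily close to $d/4$, enlarging $L$ if needed. ∎

By the second claim, the gap in the exponent is of order $\rho^{T/2}$ even when the outcome regressions are smooth, as assumed in [1].

**Remark 5.5 (Choosing $T$).** Let $\eta<d/4$ and $0<\varepsilon<1/2$, and put $m^*=\lceil\log(2\varepsilon)/\log\rho\rceil$. To reach the rate $n^{-1/2+\varepsilon}$ over $\mathcal P_0$, up to logarithms, $2m^*+1$ outcomes suffice and $2m^*-1$ do not. For $d=8$ and $\eta=1$, the minimax exponents are:

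| $T$ | 3 | 5 | 7 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| exponent | 1/4 | 3/8 | 7/16 | 15/32 | 31/64 | 31/64 |

For heterogeneous effects, Remark 5.6 of [1] favors predicting $S_9$ from $(S_1,S_5)$ alone. This advice does not transfer to the average effect. The case $T=2$ of Theorem 4.1 covers that design, by taking the fourth root of the ratio constructed in Appendix A. In our example the design therefore cannot beat $n^{-1/4}$, whereas $S_1,\dots,S_5$ give $n^{-3/8}$ up to logarithms.

## 6 Conclusion

Under FCAECB, outcomes that are redundant for identification improve the rate of estimation. Below smoothness $d/4$, each pair of them multiplies the gap to the parametric exponent by $1-4\eta/d$.

Some questions remain open. For even $T$ with $4\le T<5+2/\rho$ we have only the bracket in Corollary 5.4, and for $T=2$ only the lower bound. The exact exponent for $\alpha>0$ is also undetermined. Our estimator uses $\eta$ and $L$, and we do not claim that it can be computed efficiently.

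## Appendix A. Proof of Theorem 4.1

**Step 1: a family of causal models.** Take functions $\omega,f$ such that $\omega_t=\omega f^{t-1}$ satisfies $\sum_{t\le T+\mu}|\omega_t|\le1/4$. Let $X$ and $(G,A)$ be uniform and independent, and let $\mathbf S(0)=0$. Given $(X,G,A)$, let $U=\mathbf S(1)\in\{\pm1\}^{T+\mu}$ have mass function
$$2^{-(T+\mu)}\Big(1+c_{G,A}\sum_t\omega_t(X)u_t\Big),\qquad c_{E,0}=c_{E,1}=1,\quad c_{O,0}=2,\quad c_{O,1}=0.$$
The coefficients average to $1$ in each group, so Assumption 3.1 holds. Since $b_t(1,\cdot)=2\omega_t$ and $b_t(0,\cdot)=0$, the FCAECB recursion holds. Each outcome regression is $0$ or $\omega_t$, and $\tau=\int\omega f^H$. Relative to the model with $\omega=0$, one observation has density
$$1+1\{G=E,A=1\}\sum_{t\le T}\omega_t(X)S_t.\tag{3}$$

**Step 2: scales.** Let $k=n^{2d/(d+4\alpha)}$. For $1\le i\le m$, put
$$r_i=\lceil\rho^{i-1}d^{-1}\log_2k\rceil,\qquad k_i=2^{r_id},\qquad\delta_i=c_02^{-r_i\eta},\qquad\epsilon=c_1n^{-1/2}k^{\rho^m/4}.$$
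We choose the small constant $c_0$ first and then $c_1$. Other constants do not depend on $c_1$. Since $\delta_i\asymp k^{-(\rho^{i-1}-\rho^i)/4}$,
$$a_i:=\frac{\epsilon}{\delta_i\cdots\delta_m}\asymp c_1n^{-1/2}k_i^{1/4},\qquad a_12^{r_1\alpha}\asymp c_1.\tag{4}$$
The claimed rate is of order $\epsilon$.

**Step 3: matching $T$ moments.** Let $z_0=1/4$, $z_1=1/2$, $m_0=m$ and $m_1=T-m-1\le m$. For $v$ uniform on $\{\pm1\}^m$, $h\in\{0,1\}$ and $0\le i\le m_h$, define functionals on polynomials by
$$\Lambda_{h,i}(\phi)=\mathbb E\Big[\prod_{j\le i}\frac{v_j}{\delta_j}\;\phi\Big(z_h+\sum_{j\le m}\delta_jv_j\Big)\Big].$$
These are iterated difference quotients, and they converge to $\phi^{(i)}(z_h)$ as $n\to\infty$. By Hermite interpolation, the $T+1$ limits form a basis of the dual of the polynomials of degree at most $T$. Hence there are convergent coefficients $\beta_{h,i}$ such that $\Lambda_h=\sum_i\beta_{h,i}\Lambda_{h,i}$ satisfy
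$$(\Lambda_0-\Lambda_1)(\lambda^t)=1\{t=T\},\qquad0\le t\le T.\tag{5}$$
The limit of $\Lambda_0-\Lambda_1$ is the order-$T$ divided difference with node $z_h$ repeated $m_h+1$ times. Its value on $\lambda^H$ is $\binom HT\xi^{H-T}$ for some $\xi\in[1/4,1/2]$. Thus $(\Lambda_0-\Lambda_1)(\lambda^H)\ge c$.

**Step 4: two priors.** Let $\psi,\chi$ be smooth functions on $(0,1)^d$ with values in $[0,1]$. Take $\psi$ compactly supported and equal to $1$ on $[1/4,3/4]^d$. Take $\chi$ supported in $[1/4,3/4]^d$ and equal to $1$ on $[3/8,5/8]^d$. Copy them onto every level-$r_i$ cube to obtain $\psi_i,\chi_i$, and put $\bar\chi=\prod_i\chi_i$. For large $n$, consecutive $r_i$ differ by at least $3$, so $\int\bar\chi\ge4^{-dm}$.

Give each level-$r_i$ cube an independent random sign, and let $v_i(x)$ be the sign of the cube containing $x$. Under prior $h$, set
$$f=z_h+\sum_i\delta_iv_i\psi_i,\qquad\omega=\epsilon\bar\chi\sum_{i\le m_h}\beta_{h,i}\prod_{j\le i}\frac{v_j}{\delta_j}.$$
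Every $\psi_i$ equals $1$ on the support of $\bar\chi$. Therefore $\omega f^t=\bar\chi F_t(v_1(x),\dots,v_m(x))$, where
$$F_t(v)=\epsilon\sum_{i\le m_h}\beta_{h,i}\prod_{j\le i}\frac{v_j}{\delta_j}\,\Big(z_h+\sum_{j\le m}\delta_jv_j\Big)^t.$$
Let $F_t^{(i)}$ be the average of $F_t$ over $v_1,\dots,v_{i-1}$. Averaging over $v_j$ turns a factor $v_j/\delta_j$ into a bounded difference quotient. So, for $t\le H$,
$$|F_t^{(i)}|\le Ca_i\quad(i\le m),\qquad F_t^{(m+1)}=\epsilon\Lambda_h(\lambda^t).$$

For small $c_0$ we have $f\in\mathcal H(\eta)$. The factor $F_t$ is constant on the finest cubes, and $\bar\chi$ vanishes near their boundaries. Hence $\omega f^t$ has $\alpha$-Hölder norm (sup norm if $\alpha=0$) at most $Ca_12^{r_1\alpha}\le Cc_1$. For small $c_1$, both priors are supported on $\mathcal P_\alpha$.

**Step 5: removing one scale at a time.** Let $\mathbb M_i$ be the mixture law of the sample when $\omega_{t+1}$ in (3) is replaced by $\bar\chi F_t^{(i)}$. Then $\mathbb M_1$ is the actual mixture. By (5), $\mathbb M_{m+1}$ is the same under both priors.

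To compare $\mathbb M_i$ with $\mathbb M_{i+1}$, condition on $v_{i+1},\dots,v_m$. Any function of a sign is affine. So the one-observation density under $\mathbb M_i$ is $\bar q+\sum_Qv_i(Q)q_Q$, summed over level-$r_i$ cubes, where $\bar q\ge1/2$ is the density under $\mathbb M_{i+1}$. The $q_Q$ have disjoint supports and integral zero, and $g_Q:=\int q_Q^2/\bar q\le Ca_i^2/k_i$. With $v_i'$ an independent copy of $v_i$,
$$1+\chi^2=\mathbb E\Big(1+\sum_Qv_i(Q)v_i'(Q)g_Q\Big)^n\le\prod_Q\cosh(ng_Q)\le\exp(Cn^2a_i^4/k_i)\le\exp(Cc_1^4),$$
using (4). By convexity and the triangle inequality, the two actual mixtures are within total variation $1/4$ when $c_1$ is small.

**Step 6: separation.** Given the coarser signs, $\int\bar\chi(F_H^{(i)}-F_H^{(i+1)})$ is a sum of $k_i$ independent centered terms of size $O(a_i/k_i)$. Its variance is $O(a_i^2/k_i)=O(1/n)=o(\epsilon^2)$. Under prior $h$, therefore,
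$$\tau=\epsilon\Lambda_h(\lambda^H)\int\bar\chi+o_p(\epsilon).$$
The two centers differ by at least $c\epsilon$. Every estimator thus errs by $c\epsilon/4$ with probability at least $3/8-o(1)$ under one of the priors. ∎

## Appendix B. Proof of Lemma 5.2

We first record three properties of the norms. Write $L^2(Q)$ for the space with measure $dx/|Q|$. By the reproducing property, $|u|_{Q,s}$ is the norm of the functional $\phi\mapsto|Q|^{-1}\int_Qu\phi$ with respect to
$$\|\phi\|^2=|Q|^{-1}\sum_q\sum_{|a|\le d}2^{-2s|a|}\int_q|\partial^a\phi|^2,$$
where $q$ runs over the level-$s$ subcubes of $Q$. This test norm decreases in $s$, dominates the $L^2(Q)$ norm, and equals $1$ at $\phi=1$. Consequently:

- **(N1)** $|Q|^{-1}\big|\int_Qu\big|\le|u|_{Q,s}\le|u|_{Q,s+1}\le\|u\|_{L^2(Q)}$.
- **(N2)** If $\xi$ is a polynomial of bounded degree on each level-$s$ subcube, then $|\xi u|_{Q,s}\le C\sup_Q|\xi|\,|u|_{Q,s}$. This follows from the Leibniz rule and the equivalence of norms on polynomials.
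- **(N3)** The Riesz representer $2^{-rd}\int K_{Q,s}(\cdot,x')u(x')\,dx'$ has $L^2(Q)$ norm at most $|u|_{Q,s}$.

**The net.** Sets defined by one polynomial inequality form a VC class. By Dudley's theorem [19], such a class has an $\varepsilon$-net in $L^1$ of size at most $C\varepsilon^{-C}$ under any probability measure. Taking $\varepsilon=n^{-3}$ and intersecting approximates every $F$ to within measure $|Q|/n^2$. Also approximate $g$ to within $1/n$ on $Q$, and keep only $s\le2\log_2n$. The resulting net has at most $\exp(C\log^2n)$ indices.

**One index.** Let $u_a=1_Fw(f-g)^a$ and $\bar u_a=p\,\mathbb E[V_a\mid X=\cdot\,]$. By (1), $\|\bar u_a-u_a\|_\infty\le C\zeta$. Each block statistic therefore has mean
$$\langle\bar u_a,\bar u_b\rangle_{Q,s}=M_{ab}+O(\zeta N+\zeta^2).$$
Its kernel has second moment at most $C2^{(r+s)d}$. By (N3), its first-order projections have second moments at most $C2^{rd}(N+\zeta)^2$. Blocks have size of order $\nu^{-2}$, so Hoeffding's variance formula gives a standard deviation of at most $C(\sigma_r(N+\zeta)+\sigma_{r,s}^2)\le Ce(N)$.

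By Chebyshev's inequality, each block is within $Ce(N)$ of $M_{ab}$ with probability at least $3/4$. With $B$ blocks, the median fails with probability at most $e^{-B/8}$. Taking $B$ to be a large multiple of $\log^2n$, a union bound proves the first claim.

**All indices.** On the net, the second claim is the triangle inequality. By (N1), moving to a nearby index of the net changes $M_{ab}$ and $N$ by $O(1/n)$, which is absorbed because $\sigma_{r,s}^2\ge1/n$. For $s>2\log_2n$ the claim is trivial, since $\sigma_{r,s}\ge1$ and $M_{ab}$ is bounded. ∎

## Appendix C. Proof of Theorem 5.3

The summands in S3 are bounded. By (1), (2) and Lemma 5.2, it suffices to show that whenever $(w,f)\in\mathcal C$ and $T\le k\le H$,
$$\Big|\int w\hat f^{H-k}(f-\hat f)^k\Big|\lesssim\nu^{1-\rho^m}\log n+\zeta.\tag{6}$$
Below, $C$ does not depend on $\gamma$, while $C_\gamma$ may.

**Step 1: decomposing the covariate space.** Fix $Q$ of level $r$, and write $\Delta=\Delta_r\le1$ and $\delta=2^{-r\eta}=\gamma\Delta$. On $E_Q=\{x:Q(x)=Q\}$, any two members of $\mathcal C$ satisfy
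$$|f'_Q-f''_Q|\le C\Delta.\tag{7}$$
For $r>r_0$, the parent cube was not selected, so the difference of its Taylor polynomials is at most $4D\Delta_{r-1}$. Passing to $Q$ adds at most $C\delta$. For $r=r_0$, (7) holds because $\Delta>2^{-\eta}$. In particular, cubes of level $\bar r$ contribute at most $C_\gamma/n$ to (6) in total.

Let $r<\bar r$. At each point of $E_Q$, some $h_i=f'_Q-f''_Q$ has $|h_i|\ge2\Delta$. Hence one of $f'_Q,f''_Q$ is at distance at least $\Delta$ from $f_Q$. Split $E_Q$ according to the first such $i$, the sign of $h_i$, which of the two members is far, and the size of its signed difference from $f_Q$. This gives at most $C_\gamma$ pieces $E$, each defined by $O(\log n)$ polynomial inequalities. For each piece there are $(w',f')\in\mathcal C$ and a number $v_0$ such that
$$v=\frac{f_Q-f'_Q}{\Delta},\qquad v^\circ=\frac{f_Q-f^\circ_Q}{\Delta}$$
satisfy
$$|v-v_0|\le\gamma,\qquad1\le|v_0|\le C,\qquad|v^\circ|\le C\quad\text{on }E.$$

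Fix a piece. For $s\ge r$, define the seminorm
$$\|u\|_s=\sup_F|1_Fu|_{Q,s},\qquad F=E\cap\{v\le t\}\cap\{v^\circ\le t'\},\quad t,t'\in\mathbb R.$$
These sets $F$ are allowed in an index. The seminorm increases in $s$ and inherits (N2). On $E$,
$$v-v_0=\gamma-\int_{-\gamma}^\gamma1\{v-v_0\le t\}\,dt,$$
so multiplication by $v-v_0$ has operator norm at most $3\gamma$. In the same way, multiplication by $v^\circ$ has norm at most $C$.

Let $f_s$ equal $f_q$ on each level-$s$ subcube $q$, and define $f'_s$ likewise. Put $y_s=(f-f_s)/\Delta$ and $y'_s=(f'-f'_s)/\Delta$. For $0\le j\le m$, define
$$b_j(s)=\max_{j\le k\le H}\max\big(\|wy_s^k\|_s,\ \|w'y_s'^k\|_s\big)\le C.$$
On $E$ we have $\hat f=f_Q^\circ$ and $f-\hat f=\Delta(y_r+v^\circ)$. By (N1) and the multiplier bounds, for $T\le k\le H$,
$$\Big|\int_Ew\hat f^{H-k}(f-\hat f)^k\Big|\le C|Q|\Delta^Tb_0(r).\tag{8}$$
It remains to bound $b_0(r)$.

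**Step 2: each pair of outcomes controls one more power.** Put
$$\epsilon_j=\sigma_r\delta^{1/2-j},\qquad\epsilon'_j=(\sigma_r+\zeta)\delta^{1-2j}.$$
We claim that for $1\le j\le m$ and $s\ge r$,
$$b_0(s)\le C\big(b_j(s)+\epsilon'_j+\epsilon_j2^{(s-r)d/4}\big).\tag{9}$$

Let $y=(f-f_Q)/\Delta$ and $z=(f'-f_Q)/\Delta+v_0$, and put
$$A_l=\max_{l\le k\le H}\max\big(\|wy^k\|_s,\|w'z^k\|_s\big).$$
The differences
$$y-y_s=\frac{f_s-f_Q}{\Delta},\qquad z-y'_s=\frac{f'_s-f'_Q}{\Delta}-(v-v_0)$$
are multipliers of norm at most $C\gamma$. Binomial expansion gives
$$|A_l-b_l(s)|\le C\gamma\,b_0(s).\tag{10}$$

Fix one of the sets $F$, and let $0\le l<j$. For functions $u,\xi$, define
$$I(u,\xi)=\iint_{F\times F}K_{Q,s}(x,x')\,u(x)u(x')\,\big(\xi(x)-\xi(x')\big)^{2l}\,dx\,dx'.$$
Define $J(u,\xi)$ in the same way with an extra factor $\xi(x)$. For a constant $c$,
$$I(u,\xi+c)=I(u,\xi),\qquad J(u,\xi+c)=J(u,\xi)+cI(u,\xi).$$

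Apply Lemma 5.2 with $g=f_Q$, noting that $f-g=\Delta y$ and $f'-g=\Delta(z-v_0)$. Both values of $N$ are at most $CA_0$. The polynomials defining $I$ and $J$ have total degree at most $2j-1<T$, so $I$ and $J$ are combinations of the $\Delta^{-a-b}M_{ab}$ with $a+b\le2j-1$. With $\bar e=\Delta^{1-2j}e(A_0)$, we obtain
$$|I(w,y)-I(w',z)|\le C\bar e,\qquad|J(w,y)+v_0I(w,y)-J(w',z)|\le C\bar e.$$
Since $|v_0|\ge1$, it follows that
$$|I(w,y)|+|I(w',z)|\le C\big(|J(w,y)|+|J(w',z)|+\bar e\big).$$

Now expand $I$ and $J$ into inner products. Every term of $J$ has a factor with exponent at least $l+1$, so Cauchy–Schwarz bounds it by $CA_0A_{l+1}$. The same holds for every term of $I$ except the middle one. For $I(w,y)$ the middle term is $(-1)^l\binom{2l}{l}|1_Fwy^l|_{Q,s}^2$, and similarly for $I(w',z)$. Taking the supremum over $F$ gives
$$A_l^2\le C(A_0A_{l+1}+\bar e),\qquad0\le l<j.$$

Assume $A_0>0$. If $A_j/A_0$ and $\bar e/A_0^2$ were both below a small enough constant, downward induction on $l$ would give $A_0/A_0<1$. Hence $A_0\le CA_j$ or $A_0^2\le C\bar e$. In either case,
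$$A_0\le C\big(A_j+(\sigma_r+\zeta)\Delta^{1-2j}+(\sigma_{r,s}+\zeta)\Delta^{1/2-j}\big).$$
We have $\delta\le\Delta\le1$ and $\sigma_{r,s}=\sigma_r2^{(s-r)d/4}$. Together with (10), this proves (9) for small $\gamma$.

**Step 3: higher powers come from finer scales.** Put
$$\vartheta_s=2^{-(s-r)\eta},\qquad\tilde b_j(s)=\max_{0\le i\le j}\vartheta_s^i\,b_{j-i}(s),\qquad\beta_j=\sup_{s\ge r}\tilde b_j(s).$$
Then $\tilde b_j(s)\le b_0(s)$, and $b_0(r)\le\beta_j$ for every $j$. We claim that for $1\le j\le m$,
$$\beta_j\le C\big(\beta_{j-1}^\rho\epsilon_j^\kappa+\min(\beta_{j-1},\epsilon'_j)\big).\tag{11}$$

Let $\Sigma=\sum_{t\ge r}\vartheta_t\tilde b_{j-1}(t)$, which is finite. The difference $\xi_t=y_{t-1}-y_t$ is piecewise polynomial at level $t$, with $|\xi_t|\le C\gamma\vartheta_t$. Also, $y_t\to0$ uniformly. So for $j\le k\le H$,
$$wy_s^k=\sum_{t>s}\sum_{i=1}^k\binom ki\xi_t^i\,wy_t^{k-i}.$$
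By (N1) and (N2), the term $(t,i)$ has $\|\cdot\|_s$-norm at most
$$C\gamma\,\vartheta_t^i\,b_{\max(j-i,0)}(t)\le C\gamma\,\vartheta_t\tilde b_{j-1}(t).$$
The same argument applies to $(w',f')$. Therefore $\sup_sb_j(s)\le C\gamma\Sigma$. Since $\tilde b_j(s)=\max(b_j(s),\vartheta_s\tilde b_{j-1}(s))$, we also have $\beta_j\le C\Sigma$.

Next, $\tilde b_{j-1}(t)\le\min(\beta_{j-1},b_0(t))$. Inserting (9) gives
$$\Sigma\le C\gamma\Sigma+C\min(\beta_{j-1},\epsilon'_j)+C\sum_{i\ge0}2^{-i\eta}\min\big(\beta_{j-1},\epsilon_j2^{id/4}\big).$$
Split the last sum where the two entries of the minimum cross. Because $0<\eta<d/4$, both parts are geometric, and their total is at most $C\beta_{j-1}^{1-\kappa}\epsilon_j^\kappa$. Now fix $\gamma$ small enough for Step 2 and to absorb $C\gamma\Sigma$. This proves (11).

**Step 4: solving the recursion.** Define $c_0=1$ and $c_j=c_{j-1}^\rho\epsilon_j^\kappa$. By (11), $\beta_j\le Cc_j$ up to the first $j$, if any, with $\min(c_{j-1},\epsilon'_j)>c_j$. At that $j$, $\beta_j\le C\min(c_{j-1},\epsilon'_j)$. Since $b_0(r)\le\beta_j$ for all $j$,
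$$b_0(r)\le C\Big(c_m+\max_{1\le j\le m}\min(c_{j-1},\sigma_r\delta^{1-2j})+\zeta\delta^{1-2m}\Big).$$

Using $\sigma_r=\nu\delta^{-2/\kappa}$, induction gives
$$c_j=\nu^{1-\rho^j}\delta^{\phi_j-2j},\qquad\phi_0=0,\quad\phi_j=\rho\phi_{j-1}+\kappa(j-\tfrac32).$$
For $k=m-j+1$, bound the $j$th minimum by the geometric mean $c_{j-1}^{\rho^k}(\sigma_r\delta^{1-2j})^{1-\rho^k}$. The power of $\nu$ is then $1-\rho^m$ in every term, and
$$\delta^Tb_0(r)\le C\nu^{1-\rho^m}\max_{0\le k\le m}\delta^{T-2m+x_k}+C\zeta\delta,\tag{12}$$
where
$$x_k=\psi_k+\rho^k\phi_{m-k},\qquad\psi_k=2k-(1-\rho^k)(1+2/\kappa).$$
The index $k=0$ accounts for $c_m$.

We check that all the exponents $T-2m+x_k$ are nonnegative. First, $\phi_1=-\kappa/2$, $\phi_2=\kappa^2/2$, and $\phi_j\ge\kappa(j-3/2)$ for $j\ge3$. Second, $\psi_0=0$ and $\psi_1=-\kappa$. For $k\ge1$,
$$\psi_{k+1}-\psi_k=2-\rho^k(2+\kappa)\ge\kappa,$$
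so $\psi_k\ge(k-2)\kappa$.

- If $T=2m+1$, then $x_0\ge-1/2$, and $x_k\ge-\kappa-\rho\kappa/2\ge-1$ for $k\ge1$.
- If $T=2m\ge5+2/\rho$, then $m\ge4$, so $x_0\ge0$ and $x_2\ge0$. Moreover, $x_1\ge-\kappa+\rho\kappa(m-5/2)\ge0$, and $x_k\ge\kappa-\kappa/2>0$ for $k\ge3$.

By (8) and (12), each piece contributes at most $C_\gamma|Q|(\nu^{1-\rho^m}+\zeta2^{-r\eta})$. Summing over the pieces of each cube, the cubes of each level, and the $O(\log n)$ levels gives (6). Finally, $\nu^{1-\rho^m}\le n^{-(1-\rho^m)/2}\log n$, which proves the theorem. ∎
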